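\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bq}{\boldsymbol{q}}

\begin{document}
\title{A Short Proof of Guaranteed Optimality in Locally Differentially Private Distributed Online Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen and Wang gave a distributed online learning algorithm that converges in mean square while every learner spends only a finite privacy budget over an infinite horizon. We give a short, self-contained proof of this theorem, with no restriction on the initial stepsizes. The accuracy analysis reduces to a single one-step inequality. A fixed reference point in that inequality settles the strongly convex case, and a moving one gives their regret bound for convex objectives. One of their statements cannot be proved in full: the tracking rate claimed under strong convexity is false for some admissible exponents. We prove that rate for all exponents for which it is true, and give counterexamples for the others.
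\end{abstract}

\section{Introduction}
Learners who train a common model on streaming data must keep exchanging parameters, and every message reveals something about the sender's data. Noise limits the disclosure, but it also disturbs learning. Chen and Wang~\cite{CW} showed that exact convergence and lasting privacy are nevertheless compatible. Their main theorem~\cite[Thm.~5]{CW} states that, for strongly convex objectives, their algorithm has vanishing mean-square tracking error and satisfies local differential privacy (LDP) with a finite budget over infinitely many iterations. It is accompanied by rates for strongly convex objectives~\cite[Thms.~1, 3]{CW} and for convex objectives~\cite[Thms.~2, 4]{CW}.\footnote{All statements about~\cite{CW}, and all theorem numbers, refer to its arXiv version.}

The accuracy proofs in~\cite{CW} follow the minimizer of the empirical risk, which moves with every new sample. They use an estimate of this drift, two long one-step lemmas, and four separate summation arguments. We compare the iterates with the population problem, which does not move, and return to the empirical problem only at the end. Most of the computation then disappears.

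\subsection{Related Literature}
Decaying consensus weights were used against link noise by Srivastava and Nedi\'c~\cite{SN}, and against privacy noise by Wang and Nedi\'c~\cite{WN}. Rates for such two-time-scale methods appear in~\cite{DMR,RTM}, where the disagreement among learners is estimated separately and then inserted into the optimality analysis. Wu et al.~\cite{Wu} take the same route to last-iterate bounds for a projected method with fixed mixing weights. We let the consensus term absorb the disagreement, as~\cite{CW} already does. Later papers on LDP in online learning~\cite{CW2,CW3,Zhang} study different algorithms, and we know of no other proof of the results of~\cite{CW}.

Our tools are borrowed. The moving reference point is due to Zamani and Glineur~\cite{ZG}. Weights built from the remaining stepsizes appear in~\cite{LZ,VAF}, and our potential is close to the shrinking Moreau envelopes of~\cite{GS}. Lemma~\ref{Lrec} is a form of Chung's lemma~\cite{Chung}, and Lemma~\ref{Lunif} is a standard covering argument. The privacy proof is the usual sensitivity argument~\cite{DR,HMV} as applied in~\cite{CW}, with the two recursions used there merged into one. The counterexamples rest on the penalty interpretation of decentralized gradient descent~\cite{YLY}. For its projected version with a constant stepsize, Choi and Kim~\cite{CK} bound the bias by the square root of the stepsize, which corresponds to our term $t^{-(v-u)}$ below.

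\subsection{Contributions}
\begin{itemize}
\item We prove the main theorem of~\cite{CW} in full, with a privacy budget no larger than the original one (Theorem~\ref{Tmain}). Apart from elementary convexity and measure theory, we quote only Hoeffding's inequality.
\item We derive all accuracy bounds from one inequality (Lemma~\ref{Lkey}). It needs no drift estimate, no consensus estimate, and no condition on the initial stepsizes. For convex objectives it gives~\cite[Thms.~2, 4]{CW} with a better rate and for more exponents (Theorem~\ref{Tcvx}).
\item We show that the rate $\mathcal{O}(t^{-\beta})$ of~\cite[Thms.~1, 3]{CW} holds for all instances exactly when $\beta\le v-u$, where $u$ and $v$ are the decay exponents of the coupling and of the stepsize (Theorems~\ref{Tsc} and~\ref{Tsharp}). If the learners have the same objective, it holds for all admissible exponents.
\end{itemize}

Secs.~\ref{Sprob} and~\ref{Salg} recall the problem and the algorithm. Sec.~\ref{Sacc} states the accuracy bounds, Sec.~\ref{Ssharp} determines when the original tracking rate is valid, and Sec.~\ref{Spriv} proves the main theorem. That proof uses only Appendices A--C.

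\textbf{Notations:} The Euclidean and $l^1$ norms are $\|\cdot\|$ and $\|\cdot\|_1$, and $\mathrm{Pro}_\Theta$ is the Euclidean projection onto $\Theta$. Bold letters are stacks $\bx=(x^1,\dots,x^m)$ of vectors in $\mathbb{R}^n$. They carry the averaged inner product $\langle\bx,\bq\rangle=\frac1m\sum_i(x^i)^Tq^i$, with norm $|\cdot|$. We identify $p\in\mathbb{R}^n$ with $(p,\dots,p)$ and put $\bar x=\frac1m\sum_ix^i$ and $\check{\bx}=\bx-\bar x$. Thus
\begin{equation}
|\bx-p|^2=|\check{\bx}|^2+\|\bar x-p\|^2,\qquad \|x^i-p\|^2\le m|\bx-p|^2.\label{pyth}
\end{equation}
Constants in $\mathcal{O}(\cdot)$ may depend on the problem, including its dimension, and on the algorithm's parameters, but not on time.

\section{Problem Statement}\label{Sprob}
\subsection{Distributed online learning}
There are $m\ge2$ learners. At each time $t\ge0$, Learner $i$ receives a sample $\xi_t^i\sim\mathcal{P}_i$. For a loss $l$, the population and empirical objectives are
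\[
f_i(\theta)=\E[l(\theta,\xi_0^i)],\quad F=\frac1m\sum_if_i,\qquad
f_t^i(\theta)=\frac1{t+1}\sum_{k=0}^tl(\theta,\xi_k^i),\quad F_t=\frac1m\sum_if_t^i.
\]
Let $\theta^*$ minimize $F$ over $\Theta\subset\mathbb{R}^n$, and let $\theta_t^*$ be any measurable minimizer of $F_t$ over $\Theta$. An iterate $\theta_t^i$ is judged by its tracking error $\E\|\theta_t^i-\theta_t^*\|^2$ and its instantaneous regret $\E[F_t(\theta_t^i)-F_t(\theta_t^*)]$.

\begin{assumption}\label{A1}
The set $\Theta$ is a compact convex body, of diameter $R$. For some $\mu\ge0$ and $D>0$, all $i$, and all $x,y\in\Theta$,
\[
f_i(y)\ge f_i(x)+\nabla f_i(x)^T(y-x)+\tfrac\mu2\|y-x\|^2,\qquad\|\nabla f_i(x)\|\le D.
\]
\end{assumption}

\begin{assumption}\label{A2}
The weight matrix $W=(w_{ij})$ has nonnegative off-diagonal entries and zero row and column sums. The graph of its positive entries is connected.
\end{assumption}

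In~\cite{CW}, connectivity enters through the stepsize conditions, which require the second largest eigenvalue of $W$ to be negative. Write $(W\bx)^i=\sum_jw_{ij}x^j$. Then, for some $c>0$ and all $\bx$ and $p$,
\begin{equation}
-\langle\bx-p,W\bx\rangle=\frac1{2m}\sum_{i\ne j}w_{ij}\|x^i-x^j\|^2\ge c|\check{\bx}|^2.\label{gap}
\end{equation}
The equality uses the zero row and column sums. The inequality holds because the middle expression is a quadratic form in $\check{\bx}$ that is positive definite by connectivity.

\begin{assumption}\label{A3}
The samples are independent. For each fixed $\theta\in\Theta$, the vector $\nabla l(\theta,\xi_t^i)-\nabla f_i(\theta)$ has mean zero and mean square norm at most $\kappa^2$. For each $\xi$, the map $\nabla l(\cdot,\xi)$ is $L$-Lipschitz on $\Theta$.
\end{assumption}

The individual losses need not be convex. We measure the heterogeneity of the learners by
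\[
H=\max_i\max_{\theta\in\Theta}\|\nabla f_i(\theta)-\nabla F(\theta)\|\le2D.
\]

\subsection{Local differential privacy}
\begin{definition}
Two data streams of Learner $i$ are adjacent if they differ in one sample. Learner $i$ is $\epsilon_i$-LDP up to time $T\le\infty$ if, for any adjacent streams and any fixed sequence of received messages, the two laws $\mathbb{P},\mathbb{P}'$ of the messages it sends up to time $T$ satisfy $\mathbb{P}(O)\le e^{\epsilon_i}\mathbb{P}'(O)$ for every event $O$.
\end{definition}

\section{The Locally Differentially Private Algorithm}\label{Salg}
Take any $\lambda_0,\gamma_0>0$, and put $\lambda_t=\lambda_0(t+1)^{-v}$ and $\gamma_t=\gamma_0(t+1)^{-u}$. In the algorithm of~\cite{CW}, Learner $i$ starts from a point $\theta_0^i\in\Theta$ chosen independently of the data. At time $t$ it sends $y_t^i=\theta_t^i+\zeta_t^i$ to its neighbors and computes
\begin{equation}
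\theta_{t+1}^i=\mathrm{Pro}_\Theta(\theta_t^i+g_t^i),\qquad
g_t^i=\gamma_t\sum_{j\ne i}w_{ij}(y_t^j-\theta_t^i)-\lambda_t\nabla f_t^i(\theta_t^i).\label{alg}
\end{equation}

\begin{assumption}\label{A4}
The coordinates of all the noises $\zeta_t^i$ are independent of one another, of the data, and of the initial points. Those of $\zeta_t^i$ have the Laplace density $e^{-|x|/\varrho_t^i}/(2\varrho_t^i)$, where $\varrho_t^i=\sigma^i(t+1)^{\varsigma^i}/\sqrt2$ and $\sigma^i,\varsigma^i>0$. With $\varsigma=\max_i\varsigma^i$,
\[
\varsigma+\tfrac12<u<v<1.
\]
\end{assumption}

\section{Tracking Accuracy Analysis}\label{Sacc}
By Assumption~\ref{A4}, we can fix an exponent $\alpha$ with
\begin{equation}
1-v<\alpha<\min\{\tfrac12,\;2u-2\varsigma-v\}.\label{alpha}
\end{equation}
For $t\ge1$, put
\[
e_t=t^{-\alpha}+H^2t^{-(v-u)}.
\]
The first term accounts for sampling and privacy noise, and the second for heterogeneity. Both accuracy theorems come from the following inequality.

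\begin{lemma}\label{Lkey}
Under Assumptions~\ref{A1}--\ref{A4}, there is a constant $K$ with the following property. If $t\ge1$ and $p\in\Theta$ is a random point determined by the data, the initial points, and the noises before time $t$, then
\begin{equation}
\E|\bth_{t+1}-p|^2\le\E\Big[(1-\mu\lambda_t)|\bth_t-p|^2-c\gamma_t|\check{\bth}_t|^2-2\lambda_t\big(F(\bar\theta_t)-F(p)\big)\Big]+K\lambda_te_t.\label{key}
\end{equation}
\end{lemma}
The proof is in Appendix B.

\subsection{Strongly convex objective functions}
The tracking rate claimed in~\cite[Thms.~1, 3]{CW} is $\mathcal{O}(t^{-\beta})$, where
\[
\beta=\min\{1-v,\;2u-2\min_i\varsigma^i-1\}.
\]
Note that $\beta\le1-v<\alpha$.

\begin{theorem}\label{Tsc}
Let Assumptions~\ref{A1}--\ref{A4} hold with $\mu>0$. For all $\lambda_0,\gamma_0>0$, all $i$, and $t\ge1$,
\[
\E\|\theta_t^i-\theta_t^*\|^2=\mathcal{O}\big(t^{-\alpha}+H^2t^{-(v-u)}\big).
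\]
In particular, the tracking error tends to zero, and it is $\mathcal{O}(t^{-\beta})$ if $\beta\le v-u$ or $H=0$.
\end{theorem}
The proof, in Appendix C, takes $p=\theta^*$ in~\eqref{key}.

\subsection{Convex objective functions}
\begin{theorem}\label{Tcvx}
Let Assumptions~\ref{A1}--\ref{A4} hold with $\mu\ge0$. For all $\lambda_0,\gamma_0>0$, all $i$, and $t\ge1$,
\[
\E[F_t(\theta_t^i)-F_t(\theta_t^*)]=\mathcal{O}\big(t^{-(1-v)}+t^{-(v-u)}\log t\big).
\]
\end{theorem}
The proof, in Appendix D, moves $p$ from $\theta^*$ towards the iterates.

\begin{remark}
Theorems 2 and 4 of~\cite{CW} state the rate $\mathcal{O}(t^{-(1-v)/2})$ under the hypothesis $v>(1+2u)/3$. This hypothesis is equivalent to $v-u>(1-v)/2$, so Theorem~\ref{Tcvx} implies both results, with a strictly better rate.
\end{remark}

\section{Extension: The Exact Range of the Original Tracking Rate}\label{Ssharp}
The condition $\beta\le v-u$ in Theorem~\ref{Tsc} does not appear in~\cite{CW}. Taking $b=\beta$ in the next theorem shows that it is necessary.

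\begin{theorem}\label{Tsharp}
Let $m=2$. Fix any parameters satisfying Assumption~\ref{A4}, any $\lambda_0,\gamma_0>0$, and any $b$ with $v-u<b\le1-v$. There is an instance satisfying Assumptions~\ref{A1}--\ref{A3}, with $\mu=L=1$, $\kappa=0$, and $w_{12}=w_{21}=1/4$, for which $\max_i\E\|\theta_t^i-\theta_t^*\|^2$ is not $\mathcal{O}(t^{-b})$. If $b>2(v-u)$, one can take $\Theta=[-1,1]$ and $f_{1,2}(\theta)=\theta^2/2\mp\theta$.
\end{theorem}
The proof is in Appendix E. No other result depends on it.

\begin{remark}
This $W$ has eigenvalues $0$ and $-1/2$, and $\lambda_0,\gamma_0$ are arbitrary, so the spectral and stepsize conditions of~\cite{CW} can all be met. For example, $\varsigma^i=0.1$, $u=0.7$, and $v=0.71$ give $\beta=0.2$ but $2(v-u)=0.02$, so the scalar instance already violates the claimed rate. The two gradients pull the learners apart with strength $\lambda_t$, while the coupling pulls them together with strength only $\gamma_t$ times their distance.

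The discrepancy arises in the proof of~\cite[Lemma~4]{CW}, where $\theta_t^i$ is replaced by $\bar\theta_t$ in $\sum_i(\theta_t^i-\theta_t^*)^T\nabla f_i(\bar\theta_t)$. This omits $\sum_i(\theta_t^i-\bar\theta_t)^T\nabla f_i(\bar\theta_t)$, which vanishes for $H=0$ but not in general.
\end{remark}

\section{Local Differential-Privacy Analysis}\label{Spriv}
As in~\cite{CW}, privacy requires a bound on the influence of one sample.

\begin{assumption}\label{A5}
There is a constant $C$ with $\|\nabla l(\theta,\xi)-\nabla l(\theta,\xi')\|\le C$ for all $\theta\in\Theta$ and all $\xi,\xi'$.
\end{assumption}

\begin{theorem}[Main theorem]\label{Tmain}
Let Assumptions~\ref{A1}--\ref{A5} hold, and let $\lambda_0,\gamma_0>0$. If $\mu>0$, then $\E\|\theta_t^i-\theta_t^*\|^2\to0$ for every $i$. For any $\mu\ge0$ and any $i$, put $\omega_i=-w_{ii}>0$ and
\begin{equation}
s_0=0,\qquad s_{t+1}=\big(|1-\omega_i\gamma_t|+L\lambda_t\big)s_t+\frac{\lambda_t}{t+1}.\label{sens}
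\end{equation}

(i) For every $T\le\infty$, Learner $i$ is $\epsilon_i(T)$-LDP up to time $T$, where
\[
\epsilon_i(T)=\sum_{t=1}^T\frac{\sqrt{2n}\,Cs_t}{\sigma^i(t+1)^{\varsigma^i}}.
\]

(ii) The total budget $\epsilon_i(\infty)$ is finite.
\end{theorem}

\begin{proof}
Convergence is part of Theorem~\ref{Tsc}.

(i) Fix the received messages and $\theta_0^i$. A learner's own noise does not enter its update~\eqref{alg}, so two adjacent streams produce deterministic trajectories $\theta_t$ and $\theta_t'$. By Assumptions~\ref{A3} and~\ref{A5}, the two empirical gradients used at time $t$ differ by at most $L\|\theta_t-\theta_t'\|+C/(t+1)$. Since the projection is nonexpansive,
\[
\|\theta_{t+1}-\theta_{t+1}'\|\le\big(|1-\omega_i\gamma_t|+L\lambda_t\big)\|\theta_t-\theta_t'\|+\frac{C\lambda_t}{t+1}.
\]
Hence $\|\theta_t-\theta_t'\|\le Cs_t$, and so $\|\theta_t-\theta_t'\|_1\le\sqrt nCs_t$. The sent messages are independent Laplace vectors centered on these trajectories. For finite $T$, the triangle inequality bounds the ratio of their joint densities by
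\[
\exp\Big(\sum_{t=1}^T\|\theta_t-\theta_t'\|_1/\varrho_t^i\Big)\le e^{\epsilon_i(T)}.
\]
Integrating over an event, and then over $\theta_0^i$, proves the claim for finite $T$. Thus $\mathbb{P}(O)\le e^{\epsilon_i(\infty)}\mathbb{P}'(O)$ whenever $O$ depends on finitely many messages. The monotone class theorem extends this to all events.

(ii) Since $v>u$, the factor multiplying $s_t$ in~\eqref{sens} is at most $1-\omega_i\gamma_t/2$ for large $t$. Lemma~\ref{Lrec} in Appendix A gives $s_t=\mathcal{O}(t^{-(1+v-u)})$, which is summable.
\end{proof}

\begin{remark}
The budget in~\cite[Thm.~5]{CW} has $\tau_t$ in place of $s_t$, where $\tau_0=0$ and $\tau_{t+1}=(1-\gamma_t\min_j\omega_j+L\lambda_t)\tau_t+\lambda_t$. That paper treats $W$ as symmetric and requires $\gamma_0\le1/(-3\delta_m)$, where $\delta_m$ is the least eigenvalue of $W$. Then $\omega_i\le-\delta_m$, so $\omega_i\gamma_t\le1$, and induction gives $s_t\le\tau_t$. Theorem~\ref{Tmain} therefore contains the original statement.
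\end{remark}

\section{Conclusion}
Measured against the population objective, the algorithm of~\cite{CW} obeys the usual one-step inequality of projected gradient descent, up to an error $\mathcal{O}(\lambda_te_t)$. Its accuracy guarantees follow from this fact, and one scalar lemma gives both mean-square convergence and a finite privacy budget. The argument also identifies a heterogeneity term that the original tracking rate omits and that cannot be removed.

\section*{Appendix}
\setcounter{subsection}{0}
\subsection{Technical Lemmas}
\begin{lemma}\label{Lrec}
Let $b>0$, $a_t\to0$, and $ta_t\to\infty$. If $x_t\ge0$ and $x_{t+1}\le(1-a_t)x_t+Ba_tt^{-b}$ for some $B>0$ and all large $t$, then $x_t=\mathcal{O}(t^{-b})$.
\end{lemma}
\begin{proof}
Choose $t_0$ such that the recursion and $2b/t\le a_t\le1$ hold for $t\ge t_0$. Choose $M\ge2B$ with $x_{t_0}\le Mt_0^{-b}$. If $x_t\le Mt^{-b}$ and $t\ge t_0$, then
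\[
x_{t+1}\le M(1-a_t/2)t^{-b}\le M(1-b/t)t^{-b}\le M(t+1)^{-b}.\qedhere
\]
\end{proof}

The iterates depend on the samples, so we need to control the sampling error uniformly on $\Theta$. Put
\[
S_t=\max_i\max_{\theta\in\Theta}\|\nabla f_t^i(\theta)-\nabla f_i(\theta)\|.
\]
Then $F_t-F$ is $S_t$-Lipschitz on $\Theta$, and therefore
\begin{equation}
F_t(x)-F_t(y)\le F(x)-F(y)+RS_t\qquad(x,y\in\Theta).\label{transfer}
\end{equation}

\begin{lemma}\label{Lunif}
Under Assumptions~\ref{A1} and~\ref{A3}, $\E S_t=\mathcal{O}(t^{-\alpha})$ for every $\alpha\in(0,\frac12)$.
\end{lemma}
\begin{proof}
Fix $i$ and let $\phi=\nabla f_t^i-\nabla f_i$. Independence gives $\E\|\phi(\theta^*)\|^2\le\kappa^2/(t+1)$, so it remains to bound $\psi=\phi-\phi(\theta^*)$. This map is $2L$-Lipschitz. At each fixed point it is the mean of $t+1$ independent centered vectors of norm at most $2LR$.

Hoeffding's inequality~\cite{Hoeffding} states that the mean of $N$ independent centered variables in $[-A,A]$ exceeds $a$ in absolute value with probability at most $2e^{-Na^2/(2A^2)}$. Apply it with $a=t^{-\alpha}$ to each coordinate of $\psi$, at each of the $\mathcal{O}(t^n)$ points of a $(1/t)$-net of $\Theta$. A union bound gives
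\[
\E\max_\Theta\|\psi\|\le\sqrt n\,t^{-\alpha}+\frac{2L}t+2LR\cdot\mathcal{O}(t^n)\exp\Big(-\frac{t^{1-2\alpha}}{8L^2R^2}\Big)=\mathcal{O}(t^{-\alpha}).
\]
Summing over $i$ finishes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{Lkey}}
The projection is nonexpansive, so for every $\bq\in\Theta^m$,
\begin{equation}
|\bth_{t+1}-\bq|^2\le|\bth_t-\bq|^2+2\langle\bth_t-\bq,\bg_t\rangle+|\bg_t|^2,\label{proj}
\end{equation}
where, by~\eqref{alg},
\[
g_t^i=\gamma_t(W\bth_t)^i+\gamma_t\sum_{j\ne i}w_{ij}\zeta_t^j-\lambda_t\nabla f_t^i(\theta_t^i).
\]
The iterates are bounded, $\|\nabla f_t^i(\theta_t^i)\|\le\|\nabla f_t^i(\theta^*)\|+LR$, and $\E\|\nabla f_t^i(\theta^*)\|^2\le D^2+\kappa^2$. The noise therefore dominates, and~\eqref{alpha} gives
\begin{equation}
\E|\bg_t|^2=\mathcal{O}(t^{2\varsigma-2u})=\mathcal{O}(\lambda_tt^{-\alpha}).\label{second}
\end{equation}

Take $\bq=p$ and consider the three parts of the cross term in~\eqref{proj}. The noise part has mean zero, because the noises at time $t$ are independent of $(\bth_t,p)$. The coupling part is at most $-2c\gamma_t|\check{\bth}_t|^2$ by~\eqref{gap}. For the gradient part, Assumption~\ref{A1} gives
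\[
\frac1m\sum_i(\theta_t^i-p)^T\nabla f_t^i(\theta_t^i)\ge\frac1m\sum_if_i(\theta_t^i)-F(p)+\frac\mu2|\bth_t-p|^2-RS_t.
\]
By convexity and $\sum_i(\theta_t^i-\bar\theta_t)=0$,
\[
\frac1m\sum_if_i(\theta_t^i)\ge F(\bar\theta_t)+\frac1m\sum_i\big(\nabla f_i(\bar\theta_t)-\nabla F(\bar\theta_t)\big)^T(\theta_t^i-\bar\theta_t)\ge F(\bar\theta_t)-H|\check{\bth}_t|.
\]
Half of the coupling part absorbs the last term, since
\[
2\lambda_tH|\check{\bth}_t|\le c\gamma_t|\check{\bth}_t|^2+\frac{H^2\lambda_t^2}{c\gamma_t}.
\]
This proves~\eqref{key} with the remainder $\E|\bg_t|^2+2R\lambda_t\E S_t+H^2\lambda_t^2/(c\gamma_t)$. The remainder does not depend on $p$, and it is $\mathcal{O}(\lambda_te_t)$ by~\eqref{second} and Lemma~\ref{Lunif}.\qed

\subsection{Proof of Theorem~\ref{Tsc}}
Take $p=\theta^*$ in~\eqref{key} and drop the two nonpositive terms:
\[
\E|\bth_{t+1}-\theta^*|^2\le(1-\mu\lambda_t)\E|\bth_t-\theta^*|^2+K\lambda_te_t.
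\]
Since $e_t$ has the exact order of a negative power of $t$, Lemma~\ref{Lrec} gives $\E|\bth_t-\theta^*|^2=\mathcal{O}(e_t)$. By strong convexity, and by~\eqref{transfer} with $x=\theta^*$ and $y=\theta_t^*$,
\[
\tfrac\mu2\|\theta_t^*-\theta^*\|^2\le F(\theta_t^*)-F(\theta^*)\le RS_t.
\]
Hence $\E\|\theta_t^i-\theta_t^*\|^2\le2m\E|\bth_t-\theta^*|^2+(4R/\mu)\E S_t=\mathcal{O}(e_t)$.\qed

\subsection{Proof of Theorem~\ref{Tcvx}}
By~\eqref{transfer}, the regret at time $T$ is at most $\E[F(\theta_T^i)-F(\theta^*)]+R\,\E S_T$. In view of Lemma~\ref{Lunif}, it suffices to bound the first term for large $T$. Put $k=\lceil T/2\rceil$, and assume $k<T$ and $c\gamma_k\le1$.

\emph{1) Reference points.} Set $h_T=\lambda_k/(c\gamma_k)$ and $p_k=\theta^*$. For $k\le t<T$, define
\[
h_t=h_{t+1}+\lambda_t,\qquad\eta_t=\lambda_t/h_t,\qquad p_{t+1}=(1-\eta_t)p_t+\eta_t\bar\theta_t.
\]
Since $\lambda_t/\gamma_t$ decreases, we have $\eta_t\le\lambda_t/h_T\le c\gamma_t\le1$. Since $h_T\ge\lambda_T$, we also have $h_{t+1}\ge(T-t)\lambda_T\ge(T-t)\lambda_t/2$.

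\emph{2) One step.} The point $p_{t+1}$ is admissible in Lemma~\ref{Lkey} at time $t$. By~\eqref{pyth} and $1-\eta_t=h_{t+1}/h_t$,
\[
|\bth_t-p_{t+1}|^2-c\gamma_t|\check{\bth}_t|^2=(1-c\gamma_t)|\check{\bth}_t|^2+(1-\eta_t)^2\|\bar\theta_t-p_t\|^2\le\frac{h_{t+1}}{h_t}|\bth_t-p_t|^2.
\]
Convexity gives $h_tF(p_{t+1})\le h_{t+1}F(p_t)+\lambda_tF(\bar\theta_t)$, that is,
\[
\lambda_t\big(F(\bar\theta_t)-F(p_{t+1})\big)\ge h_{t+1}\big(F(p_{t+1})-F(p_t)\big).
\]
Insert both bounds in~\eqref{key}, drop the term containing $\mu$, and divide by $2h_{t+1}$. The result is
\[
V_{t+1}\le V_t+\frac{K\lambda_te_t}{2h_{t+1}}\le V_t+\frac{Ke_k}{T-t},\qquad\text{where}\quad V_t=\E\Big[F(p_t)-F(\theta^*)+\frac{|\bth_t-p_t|^2}{2h_t}\Big].
\]

\emph{3) Summation.} At the two ends, $V_k\le R^2/(2h_k)$ and
\[
F(\theta_T^i)-F(p_T)\le D\sqrt m\,|\bth_T-p_T|\le\frac{|\bth_T-p_T|^2}{2h_T}+\frac{mD^2h_T}2.
\]
Therefore
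\[
\E[F(\theta_T^i)-F(\theta^*)]\le\frac{R^2}{2h_k}+Ke_k(1+\log T)+\frac{mD^2h_T}2.
\]
The theorem follows because $1/h_k=\mathcal{O}(T^{-(1-v)})$, $h_T=\mathcal{O}(T^{-(v-u)})$, and $\alpha>1-v$.\qed

\subsection{Proof of Theorem~\ref{Tsharp}}
Let $l(\theta,\xi)=\frac12\|\theta\|^2-\xi^T\theta$, and let every sample of Learner $i$ equal a fixed vector $\xi^i$. Both instances below have $\theta_t^*=\theta^*=0$. Suppose, for a contradiction, that $\E\|\theta_t^i\|^2=\mathcal{O}(t^{-b})$ for $i=1,2$.

\emph{1) A necessary condition.} Put $\chi_t=4\lambda_t/\gamma_t$, which decreases and has exact order $t^{-(v-u)}$. Define the convex function
\[
P_t(\bth)=f_1(\theta^1)+f_2(\theta^2)+\frac{\|\theta^1-\theta^2\|^2}{2\chi_t}.
\]
Then $g_t^i$ equals $-\lambda_t\nabla_{\theta^i}P_t(\bth_t)$ plus centered noise. Let $\bq_t\in\Theta^2$, defined for large $t$, be deterministic with every coordinate monotone in $t$. Put $\Gamma_t=\E P_t(\bth_t)-P_t(\bq_t)$. By~\eqref{proj} and convexity,
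\[
\lambda_t\Gamma_t\le\E|\bth_t-\bq_t|^2-\E|\bth_{t+1}-\bq_{t+1}|^2+2R|\bq_{t+1}-\bq_t|+\E|\bg_t|^2.
\]
The right side has bounded partial sums, by telescoping, monotonicity, and~\eqref{second}. Since $\sum_t\lambda_tt^{-(1-v)}=\infty$, it follows that
\begin{equation}
\Gamma_t<t^{-(1-v)}\quad\text{for infinitely many }t.\label{nec}
\end{equation}

\emph{2) The case $b>2(v-u)$.} Take $\Theta=[-1,1]$, $\xi^{1,2}=\pm1$, and $q_t^{1,2}=\pm\chi_t/2$. Then $P_t(\bq_t)=-\chi_t/2+\chi_t^2/4$. On the other hand, $P_t(\bth_t)\ge-(\theta_t^1-\theta_t^2)$, and the mean of this lower bound is $\mathcal{O}(t^{-b/2})=o(\chi_t)$. So $\Gamma_t\ge(\frac12-o(1))\chi_t$. This contradicts~\eqref{nec}, because $v-u<1-v$.

\emph{3) The general case.} Choose an integer $N\ge1$ with $b'=\frac{2N}{2N-1}(v-u)<b$. Take $\xi^{1,2}=(0,-1,\pm1)$ and
\[
\Theta=\big\{(x,y,z):\ x^2+y^2+z^2\le1,\ \ y\ge a|z|-a^Nx\ \text{ for all }a\in[0,1]\big\}.
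\]
This set is compact and convex, and $(0,\frac12,0)$ is an interior point. It contains $0$ and lies in $\{y\ge0\}$, so $0$ minimizes $F(\theta)=\frac12\|\theta\|^2+y$.

Write $\chi_t=r^{2N-1}$, with $t$ so large that $6r\le1$, and set
\[
q_t^{1,2}=\tfrac12\big(r^N,\;r^{2N},\;\pm r^{2N-1}\big).
\]
These points lie in $\Theta$, because $ar^{2N-1}\le r^{2N}$ for $a\le r$, and $ar^{2N-1}\le a^Nr^N$ for $a\ge r$. Substitution gives
\[
P_t(\bq_t)=\tfrac14\big(r^{2N}+r^{4N}+r^{4N-2}\big)+r^{2N}-\tfrac12\chi_t\le2r^{2N}-\tfrac12\chi_t.
\]
Now write $\theta_t^i=(x^i,y^i,z^i)$ and $d=z^1-z^2$. The constraint with $a=6r$ gives $y^1+y^2\ge ad-a^N(x^1+x^2)$. Minimizing over $d$ and using $(1-a)^2\le1-a$, we obtain
\begin{align*}
P_t(\bth_t)&\ge-(1-a)d+\frac{d^2}{2\chi_t}-a^N(x^1+x^2)\\
&\ge-\tfrac12(1-a)\chi_t-a^N(x^1+x^2)=3r^{2N}-\tfrac12\chi_t-(6r)^N(x^1+x^2).
\end{align*}
Here $r^{2N}$ has exact order $t^{-b'}$, so $\E|x^i|=\mathcal{O}(t^{-b/2})=o(r^N)$. Thus $\Gamma_t\ge(1-o(1))r^{2N}$. This contradicts~\eqref{nec}, because $b'<1-v$.\qed

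\end{document}
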